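# Sharp Stability of the Metric Distributional Discrepancy in Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric distributional discrepancy (MDD) measures the dependence between a random element $X$ of a metric space and a categorical variable $Y$. When the metric is directionally limited, it is known to vanish only under independence. We strengthen this equivalence to an inequality and determine the best exponent. If the space can be covered by $O(\varepsilon^{-s})$ sets of diameter $\varepsilon$, then $MDD\ge cW^{\gamma}$ for all distributions, where $W$ is the Wasserstein dependence between $X$ and $Y$. For arbitrary metrics, the best exponent $\gamma$ is of exact order $s2^s$. For a class of metrics that includes all metrics of negative type, the critical exponent is exactly $3s$ when $s\ge2$. The same exponents give the worst-case separation rates of the MDD permutation test.

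## 1. Introduction

Shapes, directions, trees and covariance matrices are often compared only through distances. Many procedures for such data therefore use the probabilities of balls. Examples are ball divergence (Pan et al., 2018), the metric distribution function (Wang et al., 2021) and distance profiles (Dubey et al., 2024). To detect dependence on a categorical variable, Pan et al. (2021) introduced MDD. Their main theorem says that $MDD(X|Y)=0$ is equivalent to independence if the metric is directionally limited, in the sense of Federer (1969), on the support of $X$.

Behind this theorem is the question of whether balls determine a measure. Davies (1971) showed that they need not, even in a compact space. They do in separable Banach spaces when all centers are available (Preiss and Tišer, 1991). They also do when a power of the metric has strong negative type (Dubey et al., 2024), and in subsets of Hilbert space (van Delft, 2026a). Van Delft (2026b) gives necessary and sufficient conditions and reviews the history, including Anderson's positive result for doubling spaces.

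These results are qualitative. They do not say how dependent $X$ and $Y$ can be when MDD is small, which is what decides the power of a test. Banerjee and Ghosh (2022) obtained optimal rates for ball divergence tests, with separation measured by the divergence itself. Wasserstein distances have been compared with the $L^2$ ball discrepancy on tori and spheres (Borda and Giannoni, 2026), with box discrepancies (Pagès and Panloup, 2026) and with kernel norms (Vayer and Gribonval, 2021). Those comparisons use a fixed geometry and a fixed family of test functions. In MDD, both centers and radii are drawn from the unknown distribution.

In this paper, we bound MDD from below by a power of the Wasserstein dependence, with no regularity assumption on the distribution.

(i) The bound holds for every metric of finite covering dimension $s$, with an exponent of order $s2^s$. It contains the main theorem of Pan et al. (2021).

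(ii) The order $s2^s$ is optimal.

(iii) For Hilbertian metrics, the critical exponent drops to exactly $3s$.

(iv) These exponents govern the uniform power of the MDD test.

Two classical ideas enter the proofs. The example for (ii) starts from the weighted graphs and product construction of Davies (1971). Used alone, these give growth at the rate $2^{s/2}$, and we add a tree construction to reach $2^s$. The proof of (iii) uses random projections with Hölder inverses, as in Hunt and Kaloshin (1999).

Section 2 states the results, Section 3 presents the extremal examples, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2. Metric distributional discrepancy

### 2.1 Metric distributional discrepancy and Wasserstein dependence

Let $(\mathcal M,d)$ be a separable metric space, and let $\bar B(x,t)$ be the closed ball with center $x$ and radius $t$. Let $X$ have law $\nu$ on $\mathcal M$. Let $Y$ take values $y_1,\dots,y_R$ with probabilities $p_r>0$, and write $\nu_r$ for the law of $X$ given $Y=y_r$. Then
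$$
MDD(X|Y)=\sum_{r=1}^Rp_r\iint\big[(\nu_r-\nu)\big(\bar B(x,d(x,x'))\big)\big]^2\,d\nu(x)\,d\nu(x').
$$
The statistic $\widehat{MDD}$ is this functional evaluated at the empirical law of an i.i.d. sample of size $n$.

We compare MDD with
$$
W(X|Y)=\sum_{r=1}^Rp_r\sup_g\int g\,d(\nu_r-\nu),
$$
where $g$ ranges over the 1-Lipschitz functions from $\mathcal M$ to $[0,1]$. Each supremum is the Wasserstein distance between $\nu_r$ and $\nu$ for the cost $\min(d,1)$. Thus $W$ is an unnormalized form of the coefficient of Wiesel (2022). In every separable metric space, $0\le W\le1$, and $W=0$ exactly when $X$ and $Y$ are independent.

### 2.2 Theoretical properties

**Definition 1.** Let $\mathcal N(K,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $K$. We say that $K$ has *dimension at most $s$*, with constant $A$, if $\mathcal N(K,\varepsilon)\le A\varepsilon^{-s}$ for $0<\varepsilon\le1$.

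**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $s\ge1$ and $\gamma=C_0s2^s$. If a Borel set $K\subseteq\mathcal M$ has dimension at most $s$ with constant $A$, then every pair $(X,Y)$ with at most $R$ classes satisfies*
$$
W(X|Y)\le C\,MDD(X|Y)^{1/\gamma}+4P(X\notin K),
$$
*where $C$ depends only on $A$, $s$ and $R$.*

We recall the condition used by Pan et al. (2021). Let $\epsilon>0$, $0<\eta\le1/3$ and $L\in\mathbb N$. The metric is *directionally $(\epsilon,\eta,L)$-limited* at $\mathcal A$ if, for every $a\in\mathcal A$, each set $D\subseteq\mathcal A\cap\bar B(a,\epsilon)$ with the following property has at most $L$ points: $d(x,c)\ge\eta\, d(a,c)$ whenever $b\ne c$ lie in $D$ and $x\in\mathcal M$ satisfies $d(a,x)=d(a,c)$ and $d(x,b)=d(a,b)-d(a,x)$.

**Corollary 1.** *If $\nu$ is carried by countably many sets of finite dimension, then $MDD(X|Y)=0$ if and only if $X$ and $Y$ are independent. A set at which $d$ is directionally $(\epsilon,\eta,L)$-limited is a countable union of sets of dimension at most $\log_2(6L)$.*

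Hence Theorem 1 and Corollary 1(a) of Pan et al. (2021) follow from the case $MDD=0$ of Theorem 1.

To discuss optimality, define the *critical exponent* $\gamma(\mathcal M)$ as the infimum of those $\gamma>0$ such that, for each $R$, there is $c>0$ with
$$
MDD(X|Y)\ge c\,W(X|Y)^\gamma\quad\text{for all }(X,Y)\text{ with at most }R\text{ classes}.\tag{1}
$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $s\ge1$,*
$$
c_0\,s2^s\le\sup\{\gamma(\mathcal M):\mathcal M\text{ has dimension at most }s\}\le C_0\,s2^s .
$$
*The lower bound holds already for compact spaces and binary $Y$.*

The exponential growth comes from cancellations that cannot occur in many familiar geometries.

**Definition 2.** A bounded metric space is *Hilbertian* if there are a map $\Phi$ into a Hilbert space, a number $b>0$ and a nondecreasing function $\varrho$ such that
$$
\|\Phi(x)-\Phi(y)\|=\varrho(d(x,y)),\qquad \varrho(t)\asymp t^b\quad(0\le t\le\operatorname{diam}\mathcal M).
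$$

This covers bounded subsets of Hilbert space and all bounded spaces in which a power of the metric has negative type. It also covers spheres, with $\varrho(t)=2\sin(t/2)$, and Kendall's planar shape spaces, with $\Phi(z)=zz^*$ and $\varrho(t)=\sqrt2\sin t$.

**Theorem 3.** *For every $s\ge2$,*
$$
\max\{\gamma(\mathcal M):\mathcal M\text{ is Hilbertian and has dimension at most }s\}=3s.
$$
*For the Euclidean cube of dimension $q\ge2$, we have $3q-3\le\gamma([0,1]^q)\le3q$.*

Finally, consider testing the hypothesis that $X$ and $Y$ are independent. The level-$\alpha$ permutation test rejects when at most a fraction $\alpha$ of the label permutations give a value at least as large as the observed $\widehat{MDD}$.

**Theorem 4.** *(a) Suppose that (1) holds. There is $C=C(c,\gamma,R)$ such that, if $n\ge2$ and $W\ge C(\alpha n)^{-1/\gamma}$, the power is at least*
$$
1-6R\exp\{-nW^2/(72R^2)\}.
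$$

*(b) Let $s\ge1$. On some compact space of dimension at most $s$, there are $\alpha_0>0$, sample sizes $n_\ell\to\infty$ and binary alternatives with*
$$
W\ge\tfrac12n_\ell^{-1/\gamma_*},\qquad\gamma_*=c_0s2^s,
$$
*against which the power is at most $1/2$ at every level $\alpha\le\alpha_0$. The same holds with $\gamma_*=3s$ on a compact Hilbertian space of dimension at most $s$.*

## 3. Extremal Examples

**Example 1.** Let $\mathcal M=\{0,1\}^{\mathbb N}$ and $d(x,y)=2^{-k/s}$, where $k$ is the length of the common prefix of $x$ and $y$. This compact space has dimension at most $s$. It embeds isometrically in Hilbert space by
$$
\Phi(x)=\sum_{k\ge1}c_ke_{x_1\dots x_k},\qquad 2c_k^2=2^{-2(k-1)/s}-2^{-2k/s},
$$
where the vectors $e_u$ are orthonormal.

Let $X$ be uniform and let $Y$ be its $\ell$th coordinate. The random ball in the definition of MDD is a cylinder of length $k$ with probability $2^{-k-1}$. Its $(\nu_r-\nu)$-mass is $0$ if $k<\ell$ and $\pm2^{-k}$ otherwise. Testing with $g=2^{-\ell/s}I(x_\ell=y_r)$ for $W$, we obtain
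$$
MDD=\tfrac47\,8^{-\ell},\qquad W\ge\tfrac12\,2^{-\ell/s}.
$$
Hence $\gamma(\mathcal M)\ge3s$.

**Example 2.** Let $U$ have a smooth density $\chi$ with compact support in $(0,1)^{q-1}$. Let $J$ be an independent $\mathrm{Binomial}(k,1/2)$ variable with $k=2q$. For small $\varepsilon$, set $X=(U,\varepsilon J)$ and let $Y$ be the parity of $J$. The two classes are at distance $\varepsilon$, so $W\ge\varepsilon/2$.

Consider a ball of radius $t\le\sqrt q$ centered at a point $(u,i\varepsilon)$ of the support, and put
$$
V(\rho)=\int_{|v-u|\le\rho}\chi(v)\,dv=\rho^{q-1}\int_{|v|\le1}\chi(u+\rho v)\,dv .
$$
Then $|V^{(j)}(\rho)|=O(\rho^{q-1-j})$, uniformly in $u$. If $t\ge2k\varepsilon$, the $(\nu_r-\nu)$-mass of the ball is $\pm2^{-k}$ times a $k$th difference, with step $\varepsilon$, of $h\mapsto V(\sqrt{t^2-h^2})$ on $|h|\le t/2$. The mass is therefore $O(t^{q-1}\min\{1,(\varepsilon/t)^k\})$ for all $t$.

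The random radius is at most $t$ with probability $O(t^{q-1})$. Summing over dyadic $t$ gives $MDD=O(\varepsilon^{3q-3})$. Hence $\gamma([0,1]^q)\ge3q-3$.

**Example 3.** An *$h$-block* is a finite metric space $G$ with real weights $w$ such that:

- all nonzero distances lie in $[1,2^h]$;
- the weights sum to $1$;
- every closed ball with radius in $[1,2^h)$ has weight $0$.

The Appendix constructs small blocks with very little negative weight.

**Lemma 1.** *Let $h\ge2$ and $N\ge h+1$ be integers, and let $a=3N^2$. There is an $h$-block with nonzero weights such that*
$$
|G|\le2a^{h+1},\qquad V:=\sum_G|w|\le1+\frac{120h}{a},\qquad\max_G|w|\le(6/a)^h .
$$

Let $s$ be large, let $h=\lceil s\rceil$, and let $N$ be the largest integer with $a=3N^2\le2^{s-1}$. Then $N\ge h+1$, $a\ge2^{s-2}$ and $|G|\le2^{sh}$.

Put $\mathcal M=\{-1,1\}\times G^{\mathbb N}$. Points with different signs are at distance $1$. Otherwise the distance is $2^{-jh}d_G(x_j,x'_j)$, where $j\ge1$ is the first index at which they differ. This is a compact metric space. It is covered by $2|G|^j$ cylinders of diameter at most $2^{-jh}$, so it has dimension at most $s$.

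Fix $o\in G$. Let $\xi$ be a uniform sign and let $Z_1,\dots,Z_\ell$ have law $|w|/V$, all independent. Set
$$
X=(\xi,Z_1,\dots,Z_\ell,o,o,\dots),\qquad Y=\xi\prod_{i=1}^\ell\operatorname{sign}w(Z_i).
$$
Then $\nu_\pm-\nu=\pm\tau$, where $\tau$ has point masses $\xi\prod_iw(z_i)/(2V^\ell)$.

A ball with radius in $[2^{-jh},2^{-(j-1)h})$, where $j\le\ell$, fixes the coordinates before the $j$th. It restricts the $j$th coordinate to a ball of weight zero and leaves the others free. It therefore has $\tau$-mass zero, as does the whole space. Distinct points of the support are at distance at least $2^{-\ell h}$, so only the radius $0$ contributes to MDD. Thus
$$
MDD=\sum_x\nu(\{x\})^4\le(6/a)^{3\ell h},\qquad W\ge\tau(\xi=1)=\frac1{2V^\ell}\ge\tfrac12e^{-120\ell h/a}.\tag{2}
$$
Letting $\ell\to\infty$ gives $\gamma(\mathcal M)\ge a\log(a/6)/40$, which is at least a constant times $s2^s$.

## 4. Conclusion

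On every space of finite dimension, MDD controls a power of the Wasserstein dependence. The worst-case exponent has order $s2^s$ for general metrics and equals $3s$ for Hilbertian metrics. The choice of metric can therefore change the sample size needed by the MDD test enormously, even when the dimension is fixed and MDD characterizes independence.

We have not determined the leading constant in Theorem 2, the exact exponent of the cube within $[3q-3,3q]$, or whether (1) holds at $\gamma=3s$ on every Hilbertian space of dimension at most $s$.

## Appendix: Technical details

Put $\sigma_r=p_r(\nu_r-\nu)$. Its density with respect to $\nu$ is $P(Y=y_r\mid X=x)-p_r$. Hence $|\sigma_r|\le\nu$ and $\sum_r|\sigma_r|\le2\nu$. We usually fix $r$ and write
$$
\sigma=\sigma_r,\qquad\Delta(x)=\sup_{t\ge0}|\sigma(\bar B(x,t))|.
$$
The supremum may be taken over rational $t$, so $\Delta$ is measurable.

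**Lemma A.1.** $\int\Delta^3d\nu\le3\,MDD$.

*Proof.* Fix $x$, let $\mu$ be the law of $d(x,X)$, and put $S(t)=\sigma(\bar B(x,t))$. Fix $t_0$ and let $\delta=|S(t_0)|\le\mu[0,t_0]$. For $t\le t_0$ we have $|S(t)|\ge\delta-\mu(t,t_0]$. For $0\le u\le\delta$, the closed interval $\{t\in[0,t_0]:\mu(t,t_0]\le u\}$ has $\mu$-mass at least $u$. Therefore
$$
\int S^2d\mu\ge\int_0^\delta2v(\delta-v)\,dv=\delta^3/3 .
$$
Take the supremum over $t_0$, integrate in $x$, and use $p_r^2\le p_r$. ∎

The proof of Theorem 1 rests on a packing lemma. For $s\ge1$, set
$$
m=4s^2,\qquad\lambda=e^{-1/s},\qquad\rho_j=e^{-j(m+4s)},\qquad I_j=[\rho_j,e^m\rho_j].
$$
The intervals $I_j$ are disjoint, and $e^m\rho_j=e^{-4s}\rho_{j-1}$.

Let $Z\subseteq\mathcal M$ be finite and nonempty. A *$j$-packing* is a family of pairs $(z_i,t_i)\in Z\times I_j$ with $d(z_i,z_k)\ge t_i+t_k$ for $i\ne k$. Its *core* is the disjoint union of the balls $\bar B(z_i,\lambda t_i)$.

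**Lemma A.2.** *There is an absolute constant $c_1\in(0,1]$ with the following property. If $J\ge1$ and $\log|Z|\le(s+2)Jm$, there are random $j$-packings $\mathcal P_j$, $1\le j\le J$, taking finitely many values, such that*
$$
\sum_{j=1}^JP(z\in\operatorname{core}\mathcal P_j)\ge c_1Jm2^{-s}\quad\text{for every }z\in Z.
$$

*Proof.* Cores have only finitely many traces on $Z$. By the minimax theorem for finite games, it suffices to prove the following. Let $\pi$ be a probability on $Z$, and let $\kappa_j$ be the largest $\pi$-mass of the core of a $j$-packing. Then $\kappa=J^{-1}\sum_j\kappa_j$ is at least $c_1m2^{-s}$.

Write $V_z(t)=\pi(\bar B(z,t))$. Choose $z$ with law $\pi$. Independently, choose $j$ uniformly from $\{1,\dots,J\}$ and then $t\in I_j$ with density $1/(mt)$. Define
$$
U=\frac1{V_z(\lambda t)}\int_{\rho_j}^tV_z(t+u)\frac{du}u,\qquad U_0=\frac m\kappa .
$$

*Step 1: a lower bound for $E\log U$.* Fix $j$, a number $\Lambda>0$, and a compact subset $F$ of $\{(z,t)\in\operatorname{supp}\pi\times I_j:U\le\Lambda\}$. We make a Vitali-type selection. Take $(z_1,t_1)\in F$ with the largest radius, delete all pairs with $d(z,z_1)<t+t_1$, and repeat on the compact set that remains. No center is chosen twice, so the process stops and gives a $j$-packing.

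Every $(z,t)\in F$ satisfies $t\le t_i$ and $d(z,z_i)<t_i+t$ for some $i$. Hence
$$
\Big(\pi\otimes\frac{dt}t\Big)(F)\le\sum_i\int_{\rho_j}^{t_i}V_{z_i}(t_i+u)\frac{du}u\le\Lambda\sum_iV_{z_i}(\lambda t_i)\le\Lambda\kappa_j.
$$
By inner regularity and averaging over $j$,
$$
P(U\le\Lambda)\le\Lambda/U_0\ \text{ for all }\Lambda>0,\qquad\text{and so}\qquad E\log U\ge\log U_0-1.\tag{A.1}
$$

*Step 2: an upper bound for $U$.* Put
$$
Q_1=\frac{V_z(t)}{V_z(\lambda t)},\qquad Q_2=\frac{V_z(2t)}{V_z(t)},\qquad\Psi=\int_0^1\frac{V_z(t+vt)-V_z(t)}{V_z(2t)}\,\frac{dv}v,
$$
and let $\Theta=Q_1(1+\Psi)\ge1$. Then
$$
U\le Q_1(m+Q_2\Psi)\le\Theta\max(m,Q_2).
$$

For $c>c'>0$, Frullani's identity gives
$$
\int_0^\infty\log\frac{V_z(ct)}{V_z(c't)}\,\frac{dt}t=\log\frac c{c'}\,\log\frac1{\pi(z)} .
$$
The integrand is nonnegative, the $I_j$ are disjoint, and the entropy of $\pi$ is at most $\log|Z|$. It follows that
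$$
E\log Q_1\le(s+2)/s\le3,\qquad E\log Q_2\le(s+2)\log2.
$$

We next show that $E\Psi\le3$. The range $v\ge1/4$ contributes at most $\log4$. For $v<1/4$, cover $I_j$ by at most $3m$ intervals $[\tau,3\tau/2]$. On each of them $V_z(2t)\ge V_z(2\tau)$, and
$$
\int_\tau^{3\tau/2}[V_z(t+vt)-V_z(t)]\frac{dt}t\le\int_{3\tau/2}^{3(1+v)\tau/2}V_z(t)\frac{dt}t\le vV_z(2\tau).
$$
So the range $v<1/4$ contributes at most $3/4$. Jensen's inequality now gives $E\log\Theta\le3+\log4\le5$.

*Step 3: comparison.* If $Q_2<m$, then $U\le\Theta m$, so either $U\le\Theta^2$ or $U\le m^2$. In all cases,
$$
\log U\le2\log\Theta+\log Q_2+I(U\le m^2)\log m .
$$
Taking expectations and using both parts of (A.1), we find
$$
\log U_0\le11+(s+2)\log2+\frac{m^2\log m}{U_0}.
$$
Thus $U_0\le\max\{m^2\log m,\ e^{12}2^{s+2}\}$. Since $m=4s^2$, this is at most $2^s/c_1$ for an absolute constant $c_1$. ∎

**Proof of Theorem 1.** Let $\theta=MDD^{1/4}$ and $K'=\{x\in K:\Delta(x)\le\theta\}$. By Lemma A.1, $\nu(K\setminus K')\le3\theta$, also when $\theta=0$. Since $\sigma(\mathcal M)=0$, it suffices to bound $\int g\,d\sigma$ for 1-Lipschitz $g:\mathcal M\to[1,2]$. If $K'$ is empty, the estimate (A.4) below is immediate, so assume it is not.

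Choose a $\rho_J/(4s)$-net $Z\subseteq K'$ of $K'$ with
$$
|Z|\le A(4s)^se^{(s+1)Jm}.
$$
Lemma A.2 applies for all $J\ge J_0(A,s)$. For $(z,t)\in Z\times I_j$, define
$$
\phi_{z,t}(y)=\frac1{(1-\lambda)t}\int_{\lambda t}^tI(d(z,y)\le u)\,du .
$$
This function equals $1$ on $\bar B(z,\lambda t)$ and vanishes when $d(z,y)\ge t$. It is $(2s/\rho_j)$-Lipschitz, because $1-\lambda\ge1/(2s)$. Moreover, $|\int\phi_{z,t}\,d\sigma|\le\theta$.

Within one packing, these functions are positive on disjoint sets. Their sum is therefore their maximum and has the same Lipschitz bound. Put $w_j=E\sum_{(z,t)\in\mathcal P_j}\phi_{z,t}$, so that $0\le w_j\le1$. The sum $\sum_{j\le J}w_j$ is $(4s/\rho_J)$-Lipschitz. Hence
$$
\sum_{j=1}^Jw_j\ge c_1Jm2^{-s}-1\quad\text{on }K'.\tag{A.2}
$$

Define $g_0=g$ and
$$
g_j=g_{j-1}-\tfrac14E\sum_{(z,t)\in\mathcal P_j}g_{j-1}(z)\phi_{z,t}.
$$
We claim that, on all of $\mathcal M$,
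$$
0<g_j\le g_{j-1}e^{-w_j/8},\qquad\operatorname{Lip}(\log g_j)\le4s/\rho_j.\tag{A.3}
$$
Positivity and the Lipschitz bound hold for $j=0$. Assume them for $j-1$, and write $H=4s/\rho_{j-1}$.

If $t\in I_j$, then $Ht\le4se^{-4s}<\log2$. On $\bar B(z,t)$, the function $y\mapsto g_{j-1}(z)/g_{j-1}(y)$ therefore takes values in $[1/2,2]$ and is $2H$-Lipschitz. It follows that
$$
\psi_{z,t}=\phi_{z,t}\,g_{j-1}(z)/g_{j-1}
$$
is $(4s/\rho_j+2H)$-Lipschitz on $\mathcal M$. For two points in the ball this is the product rule. If one point is outside the ball, use $0\le\psi_{z,t}\le2\phi_{z,t}$.

Now $g_j=g_{j-1}(1-v_j)$, where $v_j=\frac14E\sum_{\mathcal P_j}\psi_{z,t}$. This function satisfies
$$
w_j/8\le v_j\le1/2,\qquad\operatorname{Lip}(v_j)\le s/\rho_j+H/2 .
$$
Thus $\operatorname{Lip}(\log g_j)\le2H+2s/\rho_j\le4s/\rho_j$, and (A.3) follows.

The difference $g-g_J$ is a nonnegative combination of functions $\phi_{z,t}$, with total coefficient at most $J|Z|\le e^{4sJm}$. Also $0<g_J\le2$ everywhere. By (A.2) and (A.3),
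$$
\Big|\int g\,d\sigma\Big|\le e^{4sJm}\theta+3e^{-c_1Jm2^{-s}/8}+6\theta+2|\sigma|(\mathcal M\setminus K).\tag{A.4}
$$

If $\theta=0$, let $J\to\infty$. Otherwise take $J=\lfloor\log(1/\theta)/(8sm)\rfloor$. If this is less than $J_0$, then $\theta$ is bounded below in terms of $A$ and $s$, and the theorem follows from $W\le1$. If not, the first three terms of (A.4) are at most $C\theta^{c_1/(64s2^s)}$. Summing over $r$ proves the theorem with $C_0=256/c_1$. ∎

**Proof of Corollary 1.** Finite unions and closures of sets of finite dimension have finite dimension. If $MDD=0$, Theorem 1 therefore gives $W\le4P(X\notin K)$ for sets $K$ of probability arbitrarily close to one. So $W=0$. The converse is immediate.

For the second statement, let $a\in\mathcal A$ and $t\le\epsilon$. Take points of $\mathcal A\cap\bar B(a,t)$ at mutual distances greater than $t/2$. Divide them into six shells of width $t/6$ according to their distance from $a$. If $b\ne c$ lie in one shell and $x$ is as in the definition, then $d(x,b)\le t/6$. Hence $d(x,c)>t/3\ge\eta\,d(a,c)$, and each shell contains at most $L$ points.

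Thus $\mathcal A\cap\bar B(a,t)$ is covered by $6L$ balls of radius $t/2$ centered in $\mathcal A$. By iteration, $\mathcal A\cap\bar B(a,\epsilon)$ has dimension at most $\log_2(6L)$. Countably many such sets cover $\mathcal A$. ∎

**Proof of Lemma 1.** We use the following substitution rule. A point of a finite metric space may be replaced by a finite metric space whose diameter is at most twice the distance from that point to its nearest neighbor. The new points inherit its distances to the outside, and the triangle inequality is preserved. If the inserted space has total weight $1$, we multiply its weights by the weight of the replaced point.

*Step 1: two auxiliary spaces.* Give a graph the metric that equals $1$ on edges and $2$ on other pairs of distinct vertices.

Let $D$ be Davies's graph, a clique on $N$ vertices with $N$ pendant vertices attached to each. Give the pendant vertices weight $1/(N(N-1))$ and the clique vertices the opposite weight. Then $D$ is a 1-block. It has $N^2+N\le a/2$ points, absolute weights at most $6/a$, and total absolute weight $(N+1)/(N-1)\le1+2/h$.

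Let $D'$ consist of two adjacent vertices of weight $-3/2$, each with four pendant vertices of weight $1/2$. It has $10$ points, total weight $1$ and total absolute weight $7$. All its unit balls have weight $-1$.

Let $D^0$ be a single point of weight $1$. For $F\in\{D,D'\}$, form $FD^i$ by multiplying the distances of $F$ by $2^i$ and substituting $D^i$ for each point. Set $D^{i+1}=DD^i$. By induction, $D^i$ is an $i$-block. The space $D'D^i$ has diameter $2^{i+1}$. Its balls have weight $0$ for radii in $[1,2^i)$ and weight $-1$ for radii in $[2^i,2^{i+1})$.

*Step 2: a weighted tree.* Take the complete $a$-ary tree with leaves at height $0$ and root at height $h+1$. Choose edge lengths so that a node of height $k$ is at distance $\tau_k$ from the leaves below it, where $\tau_0=0$ and $\tau_k=2^{k-1}$ for $k\ge1$.

Place a point of weight $1$ at each leaf. At each node $u$ of height $k\ge1$, place two points $u^\pm$ with weights $\pm a^{k-1}$. Start from the tree distances and make two changes:

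1. For $u$ of height $k\ge1$, add $\tau_k$ to the distance from $u^+$ to every other point in the subtree of $u$, including $u^-$.
2. For $u$ of height $k\ge1$ with parent $v$, increase $d(u^+,v^-)$ from $\tau_k$ to $2\tau_k$.

The first change gives a metric. Indeed, consider a lengthened pair $(x,u^+)$ and a third point $z$. If $z$ lies in the subtree of $u$, then $d(z,u^+)$ has been lengthened equally. If not, the detour through $z$ already costs at least $2\tau_k$ in the tree.

After the first change, $u^+$ is at distance at least $\tau_k$ from all other points. For $k\ge2$, $u^-$ is at distance at least $\tau_k/2$ from all other points. In the second change, both endpoints are thus at distance at least $\tau_k$ from every third point. The result is again a metric, and its nonzero distances are at least $1$.

*Step 3: weights of balls.* Let $x$ be located at a node $u$ of height $k\ge0$, and let $1\le t<2^h$. Write $u_j$ for the ancestor of $u$ at height $j$, with $u_k=u$. The following groups contribute zero to $\bar B(x,t)$.

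- A pair $v^\pm$, where $v$ is neither an ancestor of $u$ nor in its subtree. The two points are equidistant from $x$.
- For $k<j\le h$, the points $u_j^+$ and $u_{j+1}^-$ together with the leaves under $u_j$ but not under $u_{j-1}$. All are at distance $2\tau_j-\tau_k$, and their total weight is $a^{j-1}-a^j+(a^j-a^{j-1})=0$.
- If $k\le h$, the point $u_{h+1}^+$ and the leaves not under $u_h$. They lie outside the ball.
- If $1\le k\le h$, the point $u_{k+1}^-$ and the $a^k$ leaves under $u$. Their total weight is zero. All are at distance $\tau_k$ if $x=u^-$, and at distance $2\tau_k$ if $x=u^+$.

If $k=0$, the leaf $x$ cancels $u_1^-$, which is at distance $1$. If $k=h+1$, all leaves lie outside the ball. Only the points $v^\pm$ in the subtree of $u$ remain to be counted. For $k\le1$ they contribute zero.

Let $k\ge2$. Seen from $u^+$, every pair strictly below $u$ cancels, and $u^-$ is at distance $\tau_k$. Seen from $u^-$, every pair strictly below the children of $u$ cancels. The negative points of the children are at distance $\tau_k/2$, while their positive points and $u^+$ are at distance $\tau_k$. Hence
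$$
\begin{aligned}
w(\bar B(u^+,t))&=a^{k-1}I(t<\tau_k),\\
w(\bar B(u^-,t))&=-a^{k-1}I(t<\tau_k)-a^{k-1}I(\tau_k/2\le t<\tau_k).
\end{aligned}\tag{A.5}
$$

*Step 4: removing the remaining weights.* At each node of height $k\ge2$, substitute $D^{k-1}$ for $u^+$ and $D'D^{k-2}$ for $u^-$. Both have diameter $\tau_k$, so the substitutions are allowed.

Consider a ball centered in one of these inserted spaces. If $t\ge\tau_k$, its weight is unchanged and is zero by (A.5). If $1\le t<\tau_k$, the first term in the corresponding line of (A.5) is replaced by the weight of the internal ball. For $u^+$ this weight is zero. For $u^-$ it is $a^{k-1}I(t\ge\tau_k/2)$, which cancels the second term.

Thus every ball with radius in $[1,2^h)$ has weight zero. Truncate the metric at $2^h$ and divide the weights by their sum $a^{h+1}$. This gives an $h$-block.

There are $a^{h+1-k}$ nodes of height $k$, so
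$$
|G|\le a^{h+1}+2\sum_{k=1}^{h+1}a^{h+1-k}(a/2)^{k-1}\le2a^{h+1}.
$$
The leaves contribute $1$ to $V$. Each of the other $h+1$ heights contributes at most $8(1+2/h)^h/a\le60/a$. Finally, before normalization every absolute weight is at most $6^ha$. These estimates give the three stated bounds. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1 with $K=\mathcal M$. Example 3 gives the lower bound when $s$ exceeds an absolute constant. Example 1 covers the remaining values after $c_0$ is decreased. ∎

The proof of Theorem 3 uses two classical results.

**Dudley's theorem** (Dudley, 1973). A centered Gaussian process whose index set has polynomial covering numbers in the canonical metric has a version that is almost surely Hölder, of every order less than one, in that metric.

**Whitney's extension theorem** (Stein, 1970, Chapter VI, Theorem 4, with all higher jets zero). Let $\beta>0$ be a noninteger. Suppose that $|f|\le1$ and $|f(u)-f(v)|\le|u-v|^\beta$ on a subset of $\mathbb R^k$. Then $f$ extends to $\mathbb R^k$ with $C^\beta$ norm bounded in terms of $k$ and $\beta$.

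**Proof of Theorem 3.** Examples 1 and 2 give the lower bounds. It remains to prove $\gamma(\mathcal M)\le3s$. Implicit constants below do not depend on the law of $(X,Y)$ or on the test function.

Put $e(x,y)=\|\Phi(x)-\Phi(y)\|$, scaled so that $e\le1$. In this metric $\mathcal M$ has dimension at most $q=s/b$. Fix $\theta\in(0,1)$ such that $\beta=\theta/b$ is not an integer, and fix an integer $k>2q/(\theta(1-\theta))$. Let $\Xi:\mathcal M\to\mathbb R^k$ have independent centered Gaussian coordinates with covariance $\langle\Phi(x),\Phi(y)\rangle$.

*Step 1: a random embedding.* We claim that, on an event $\Omega$ of probability at least $1/2$ and with deterministic constants,
$$
e(x,y)^{1/\theta}\lesssim|\Xi x-\Xi y|\lesssim e(x,y)^\theta\quad\text{for all }x,y.\tag{A.6}
$$
By Dudley's theorem, the upper bound holds with some constant $H$ with probability at least $3/4$.

For $0<\kappa\le1/8$ and $j\ge0$, choose a $\delta_j$-net for $e$ with $O(\delta_j^{-q})$ points, where $\delta_j=\kappa2^{-j/\theta^2}$. Call a pair in this net bad if
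$$
e(z,z')\ge2^{-j-2}\quad\text{and}\quad|\Xi z-\Xi z'|\le3H\delta_j^\theta.
$$
Since the standard Gaussian density is bounded, the probability that some pair is bad is at most a constant times
$$
\sum_j\delta_j^{-2q}(2^j\delta_j^\theta)^k=\kappa^{\theta k-2q}\sum_j2^{j[2q/\theta^2-k(1/\theta-1)]}.
$$
By the choice of $k$, this probability is at most $1/4$ for small $\kappa$.

Suppose that the upper bound holds and no pair is bad. If $2^{-j-1}<e(x,y)\le2^{-j}$, passing to the nearest net points gives $|\Xi x-\Xi y|\ge H\delta_j^\theta\gtrsim e(x,y)^{1/\theta}$. This proves (A.6).

*Step 2: smoothing.* Choose a radial $\varphi\in C_c^\infty(\mathbb R^k)$ with integral one whose moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish. Put $\varphi_j(u)=2^{jk}\varphi(2^ju)$, and write $\varphi*\varphi=\chi(|\cdot|)$. Let $\sigma'$ be the image of $\sigma$ under $\Xi$. With $\zeta$ standard Gaussian in $\mathbb R^k$,
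$$
E\|\varphi_j*\sigma'\|_2^2=2^{jk}E\iint\chi\big(2^j|\zeta|e(x,y)\big)\,d\sigma(y)\,d\sigma(x).
$$
Now $\chi(t)=-\int_0^\infty\chi'(u)I(t\le u)\,du$. Since $\varrho$ is nondecreasing, each $e$-ball centered at $x$ is an open or closed $d$-ball centered at $x$. The inner integral is therefore at most $\|\chi'\|_1\Delta(x)$ in absolute value. Writing $\bar\Delta=\int\Delta\,d\nu\le1$, we get $E\|\varphi_j*\sigma'\|_2^2\lesssim2^{jk}\bar\Delta$.

On $\Omega$, the set $\Xi(\mathcal M)$ is covered by $O(2^{jq/\theta})$ sets of diameter $2^{-j}$. The support of $\varphi_j*\sigma'$ then has volume $O(2^{jq/\theta-jk})$. By the Cauchy–Schwarz inequality,
$$
E\big[I_\Omega\|\varphi_j*\sigma'\|_1\big]\lesssim2^{jq/(2\theta)}\bar\Delta^{1/2}.\tag{A.7}
$$

*Step 3: summing over scales.* Let $g:\mathcal M\to[0,1]$ be 1-Lipschitz. On $\Omega$, (A.6) gives $|g(x)-g(y)|\lesssim|\Xi x-\Xi y|^\beta$. By Whitney's theorem, $g=f\circ\Xi$ with $\|f\|_{C^\beta}\lesssim1$. Taylor's formula gives $\|f-f*\varphi_j\|_\infty\lesssim2^{-j\beta}$. Hence, uniformly on $\mathbb R^k$,
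$$
f=f*\varphi_0*\varphi_0+\sum_{j=1}^Jf*(\varphi_j-\varphi_{j-1})*(\varphi_j+\varphi_{j-1})+O(2^{-J\beta}).
$$
Integrating against $\sigma'$, we obtain on $\Omega$
$$
\Big|\int g\,d\sigma\Big|\lesssim2^{-J\beta}+\sum_{j=0}^J2^{-j\beta}\|\varphi_j*\sigma'\|_1 .
$$
The left side is deterministic. Since $s\ge2$, we have $q/(2\theta)>\beta$. Taking expectations over $\Omega$ and using (A.7) therefore gives
$$
\Big|\int g\,d\sigma\Big|\lesssim2^{-J\beta}\big(1+2^{Jq/(2\theta)}\bar\Delta^{1/2}\big).
$$
Choose $2^J\asymp\bar\Delta^{-\theta/q}$, or let $J\to\infty$ if $\bar\Delta=0$. The right side becomes $O(\bar\Delta^{\theta^2/s})$.

Lemma A.1 gives $\bar\Delta\le(3\,MDD)^{1/3}$. Summing over $r$ proves (1) with $\gamma=3s/\theta^2$, and $\theta$ may be taken arbitrarily close to one. ∎

**Proof of Theorem 4.** Let $\hat\sigma_r$ and $\hat p_r$ be the empirical versions of $\sigma_r$ and $p_r$.

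(a) Choose admissible functions $g_r$ with $\sum_r\int g_r\,d\sigma_r\ge3W/4$. Apply Hoeffding's inequality, with deviation $W/(12R)$, to the sample means of $g_r(X)$, $I(Y=y_r)$ and their product. With the stated probability, $\sum_r\int g_r\,d\hat\sigma_r\ge W/2$. Applying (1) to the empirical law then gives $\widehat{MDD}\ge c(W/2)^\gamma$.

We bound the permutation distribution through its mean; Banerjee and Ghosh (2022) give an analogous bound for ball divergence. For a ball of empirical mass $F$, the hypergeometric variance shows that the permutation mean of its $r$th term is
$$
F(1-F)(1-\hat p_r)/(n-1).
$$
So the permuted statistic has mean at most $R/(4(n-1))$. By Markov's inequality, the $p$-value is at most $R/[4(n-1)c(W/2)^\gamma]$. This is at most $\alpha$ when $C$ is large enough.

(b) Use Example 1 with $n=8^\ell$, or Example 3 with $n=\lceil(a/6)^{3\ell h}\rceil$. In both cases $n\,MDD\le2$, and the bounds on $W$ follow from Example 1 and (2). As in Theorem 2, Example 1 also covers $\gamma_*=c_0s2^s$ for bounded $s$.

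With $B_{ij}=\bar B(X_i,d(X_i,X_j))$, we have
$$
\widehat{MDD}=\sum_{r:\hat p_r>0}\frac1{\hat p_rn^2}\sum_{i,j}\hat\sigma_r(B_{ij})^2 .
$$
For $i\ne j$, conditioning on these two observations gives $E\hat\sigma_r(B_{ij})^2\le2\,MDD+O(1/n)$. There are only $n$ diagonal terms, and $\hat p_r\to1/2$ in probability. So there is a constant $T$ with $P(n\widehat{MDD}\le T)\ge3/4$ for all large $\ell$.

In both examples, the random ball equals some fixed set $B_0$ with probability bounded away from zero, and $\nu(B_0)\in(0,1)$ does not depend on $\ell$. In Example 1, take $B_0=\{x_1=0\}$. In Example 3, take $B_0=\{\xi=1,\ d_G(x_1,z)\le1\}$ for a leaf $z$ of the tree.

With probability tending to one, a fixed positive fraction of the $B_{ij}$ equal $B_0$. Then $n$ times the permuted statistic is at least a constant times the squared standardized count of the first class in $B_0$. This count is hypergeometric and asymptotically normal.

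Hence there is $\alpha_0>0$ such that, with probability tending to one, at least a fraction $2\alpha_0$ of the permutations give a value above $T/n$. The power at levels $\alpha\le\alpha_0$ is therefore at most $1/4+o(1)$. Discarding finitely many $\ell$ completes the proof. ∎
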